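# The price of discontinuities in wavelet kernel regression on irregular designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The wavelet kernel ANOVA (WK-ANOVA) of Touzani and Busby fits wavelets directly at the design points, and its rate for additive Sobolev functions does not depend on the design. We determine how far this property extends to functions with jumps. We take Gaussian noise, a fixed number of inputs, compactly supported Lipschitz wavelets, and $n$ arbitrary points of the dyadic grid of mesh $2^{-L}$, where $\log_2n\le L\le n$.

For additive functions of bounded variation, suitably tuned WK-ANOVA has worst-case mean squared error of exact order $(L/n)^{2/3}$ at the design points. Total variation penalization achieves $n^{-2/3}$. No choice of wavelet kernel weights or shrinkage penalty improves the order, even if it uses the data and the true function. For $L=n$, all these methods are inconsistent for a single step on suitable designs.

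For one input, the same lower bound holds in every orthonormal basis on the grid, for every estimator, over any sign-invariant penalty ball containing the steps. On the bounded variation class itself, however, we construct a basis, depending only on $n$ and $L$, in which a weighted $\ell_1$ penalty achieves $(\log n/n)^{2/3}$.

*Keywords:* Wavelet, Reproducing kernel, Irregular design, Bounded variation, Lower bound.

## 1. Introduction

Suppose that a function $f_0$ is to be recovered from observations

$$y_i=f_0(\boldsymbol x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where the points $\boldsymbol x_i\in[0,1)^d$ are deterministic and the $\epsilon_i$ are independent $N(0,1)$ variables.

Wavelets are attractive when $f_0$ has jumps. On an equispaced univariate design, wavelet shrinkage attains the minimax squared error $n^{-2/3}$ for functions of bounded variation (Donoho and Johnstone, 1998). For irregular designs, Kerkyacharian and Picard (2004) warp the basis. Haris et al. (2018) interpolate from a regular grid, which leaves an interpolation error in their bound. Amato et al. (2006) avoid preprocessing by using wavelet reproducing kernels.

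Touzani and Busby extend this last approach to ANOVA models. Their Theorem 3.2 gives a rate on every design for additive functions of periodic Sobolev smoothness $s>1/2$. Such functions are continuous, so the theorem does not cover the jumps that motivate the method. Jumps are not a statistical obstacle: total variation penalties achieve $n^{-2/3}$ on every design (Mammen and van de Geer, 1997; Sadhanala and Tibshirani, 2019).

We show that they are an obstacle for wavelet kernels, and we find the exact loss. The closest lower bounds we know of are those of Zhang et al. (2017), which treat coordinate-separable penalties on a specially built design matrix. Here the dictionary is prescribed, and the penalty need not be separable.

We also ask whether another basis can help. Following Donoho (1993), we compare bases through the sign-invariant sets that contain the function class. Our argument averages over the position of a jump, as Bochkarev (1978) does in his logarithmic lower bounds for orthogonal series. Our conclusion is a minimax bound, and it requires no uniform bound on the basis functions.

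Section 2 fixes the setting. Section 3 gives the exact rate for wavelets, and Section 4 treats other bases. Section 5 contains examples. The proofs follow the conclusion.

## 2. Wavelets and irregular designs

### 2.1. Multiresolution analysis

Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis. We assume that both are Lipschitz and supported in $[-S,S]$, with $S\ge1$. This includes the Daubechies wavelets with three or more vanishing moments (Daubechies, 1992). Recall that $\int\phi=1$, $\sum_k\phi(x-k)=1$ and $\int\psi=0$.

For $j\ge0$ and $0\le k<2^j$, let $\psi_{j,k}$ be the periodization of $2^{j/2}\psi(2^jx-k)$. The constant and the wavelets of levels below $j$ span the periodized scaling space of level $j$. We denote by $(\Psi_g)$ the family of all $d$-fold tensor products of periodized wavelets and the constant $1$.

### 2.2. Designs and function class

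Put $T_L=\{k2^{-L}:0\le k<2^L\}$. A *design of resolution $L$* consists of $n$ points of $T_L^d$, with repetitions allowed. Throughout the paper,

$$n\ge n_0,\qquad \log_2n\le L\le n. \tag{1}$$

The positive constants $c$, $C$ and $n_0$ depend only on $d$ and the wavelet. In Section 4 they are absolute.

We write $\langle u,v\rangle_n=n^{-1}\sum_iu(\boldsymbol x_i)v(\boldsymbol x_i)$, with associated norm $\|\cdot\|_n$. For an additive function $f=\sum_lf_l(x^{(l)})$, let $\mathrm{TV}(f)$ be the sum of the total variations of the $f_l$. Let $\mathcal B$ be the class of additive functions with $\mathrm{TV}(f)\le1$.

## 3. The wavelet kernel ANOVA with discontinuities

### 3.1. Definition

With one wavelet per block, the additive WK-ANOVA estimator minimizes

$$\|y-f\|_n^2+\lambda^2\sum_{l=1}^d\sum_{j<J}\sum_k2^{js}|\beta^l_{j,k}| \tag{2}$$

over the functions $f=b+\sum_l\sum_{j<J}\sum_k\beta^l_{j,k}\psi_{j,k}(x^{(l)})$. For finite $J$, this also makes sense at the endpoint $s=1/2$.

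Our lower bound concerns a much larger family. Call a finite sum $\hat f=\sum_g\hat\beta_g\Psi_g$ a *shrinkage fit* if

$$\hat\beta_g\,\langle\Psi_g,y-\hat f\rangle_n\ge0\quad\text{for every }g. \tag{3}$$

Two classes of estimators have this property.

1. **Penalized least squares.** Suppose that the penalty $P$ does not increase when one coefficient moves towards zero. Every local minimizer of $\|y-f\|_n^2+P(\beta)$ satisfies (3), since otherwise such a move would lower the criterion. This covers (2), arbitrary weights and blocks, the usual nonconvex penalties, and least squares on any selected set of wavelets.

2. **Kernel ridge regression.** Consider a finite kernel $\sum_g\theta_g\Psi_g\otimes\Psi_g$ with $\theta_g\ge0$, a ridge parameter $\lambda_0>0$ and a free intercept. The residuals sum to zero, and the other coefficients equal $\theta_g\langle\Psi_g,y-\hat f\rangle_n/\lambda_0$, so (3) holds. This covers the output of the WK-ANOVA algorithm, with or without interactions, however its garrote and cross-validation steps are carried out.

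In both cases the penalty or kernel may depend on the design, the responses and $f_0$.

### 3.2. Rates of convergence

**Theorem 3.1.** *Assume (1). In (2), take $s=1/2$, $J\ge L+\log_2(4S)$ and $\lambda^2=C_*L^{-1/3}n^{-2/3}$, for a suitable constant $C_*$. Then, on every design of resolution $L$,*

$$\sup_{f_0\in\mathcal B}\mathbb E\|\hat f-f_0\|_n^2\le C(L/n)^{2/3}.$$

The proof uses the following form of a standard entropy argument (van de Geer, 2000).

**Lemma 3.2.** *Let $\rho\ge1$, and let $(v_g)$ and $(\varphi_g)$ be finite families of functions on $T_L^d$. Suppose that each $v_g$ is additive, with*

$$\mathrm{TV}(v_g)\le C_0,\qquad \|\varphi_g-v_g\|_\infty\le C_0/(\rho n).$$

*Let $\hat f$ minimize $\|y-f\|_n^2+\lambda^2\sum_g|\beta_g|$ over $f=b+\sum_g\beta_g\varphi_g$, where $\lambda^2$ is a suitable constant times $\rho^{-1/3}n^{-2/3}$. If $f_0=b^*+\sum_g\beta_g^*v_g$ on $T_L^d$ and $\sum_g|\beta_g^*|\le\rho$, then*

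$$\mathbb E\|\hat f-f_0\|_n^2\le C(\rho/n)^{2/3}$$

*on every design of resolution $L$. The constants depend only on $C_0$ and $d$.*

With step functions as the dictionary and $\rho=1$, the lemma gives the total variation rate $n^{-2/3}$. For wavelets, the additional factor $L^{2/3}$ cannot be removed.

**Theorem 3.3.** *Assume (1).*

*(i) There are a function $f_0\in\mathcal B$ and a design of resolution $L$ such that, with probability at least $1/2$, all shrinkage fits simultaneously satisfy*

$$\|\hat f-f_0\|_n^2\ge c(L/n)^{2/3}.$$

*(ii) For each of the functions $f_0(\boldsymbol x)=x^{(1)}$ and $f_0(\boldsymbol x)=1\{x^{(1)}<1/2\}$, there is a design of resolution $L$ on which the same statement holds with lower bound $cL/n$.*

Thus the estimator of Theorem 3.1 has the best worst-case order among all shrinkage fits. For $L=n$, none of them is consistent on the designs in (ii).

The designs approach each jump geometrically. A good fit then needs new wavelets at a number of scales proportional to $L$. Under (3), the inner products of these terms with the residual cannot cancel, and their sum is too large for an accurate fit.

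## 4. Other orthonormal bases

### 4.1. Penalty balls

In this section $d=1$, and we consider orthonormal bases of $\mathbb R^{T_L}$ for the uniform measure. A seminorm $R$ is *sign-invariant* in such a basis if changing the signs of coefficients leaves it unchanged. Every weighted sum of Euclidean block norms is of this kind.

The guarantee of Touzani and Busby bounds the error in terms of the penalty of $f_0$. No such guarantee improves on Theorem 3.1, whatever the basis and the estimator.

**Theorem 4.1.** *Assume (1). Let $R$ be a seminorm on $\mathbb R^{T_L}$ that is sign-invariant in some orthonormal basis. Suppose that $R(1_{[0,t]})\le1$ for every $t\in T_L$. Then there is a design of resolution $L$ on which*

$$\inf_{\hat f}\sup_{R(f_0)\le1}\mathbb E\|\hat f-f_0\|_n^2\ge c(L/n)^{2/3},$$

*where the infimum is over all estimators.*

The order is attained in the Haar basis. Normalize the nonconstant Haar functions in the supremum norm, let $R$ be the $\ell_1$ norm of their coefficients divided by $L$, and apply Lemma 3.2 with $\rho=L$.

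Say that a class of functions *shatters* a finite set $X$ at scale $\gamma$ if its restrictions to $X$ include the cube $[-\gamma,\gamma]^X$. The proof of Theorem 4.1 uses the following consequence of a theorem of Vershynin (2005).

**Lemma 4.2.** *A compact symmetric convex set in $\mathbb R^p$ of volume at least $\gamma^p$, with $\gamma>0$, shatters some $\ell\ge1$ coordinates at scale $\gamma p/(168\ell)$.*

### 4.2. A basis that improves on wavelets

Theorem 4.1 concerns the whole penalty ball. An estimator can do better on $\mathcal B$ if each step has a very close neighbour with a much smaller penalty. Theorem 3.3 rules out any such gain for wavelets, but it does occur in another basis.

**Theorem 4.3.** *Assume (1) and $d=1$. There are an orthonormal basis of $\mathbb R^{T_L}$ and a weighted $\ell_1$ penalty in that basis, both depending only on $n$ and $L$, whose penalized least squares estimator satisfies*

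$$\sup_{f_0\in\mathcal B}\mathbb E\|\hat f-f_0\|_n^2\le C(\log n/n)^{2/3}$$

*on every design of resolution $L$.*

## 5. Examples

### 5.1. Example 1: boundary effects

Touzani and Busby observe that periodic wavelets fit a linear component poorly, and they suggest boundary adapted wavelets. By Theorem 3.3(ii), the effect can amount to inconsistency on clustered designs.

Boundary adaptation does not repair an interior jump. For the step at $1/2$, our proof uses only the nesting of the scaling spaces and the form of the fine-scale functions near $1/2$. For $d=1$ it therefore also applies to the Lipschitz wavelets of Cohen et al. (1993), once the constant $A$ in the proof is large enough.

### 5.2. Example 2: preprocessing by ranks

In each coordinate, map the distinct design values, in increasing order, to consecutive points of $T_{\lceil\log_2n\rceil}$. This preserves total variation along the design. Theorem 3.1 then gives the rate $(\log n/n)^{2/3}$ for every original design. For $L=n$, this preprocessing turns an inconsistent method into a nearly optimal one.

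## 6. Conclusion

Under (1), the worst-case price of discontinuities for wavelet shrinkage without preprocessing is a factor of order $L^{2/3}$, and WK-ANOVA at $s=1/2$ pays no more than this.

The unfavourable designs are strongly clustered, and our lower bounds make no claim about Latin hypercubes. We have not determined whether the logarithm in Theorem 4.3 is necessary.

## Proofs

**Proof of Lemma 3.2.** Let $R(f)$ be the smallest value of $\sum_g|\beta_g|$ in a representation $f=b+\sum_g\beta_g\varphi_g$ on the design. The fitted vector is a proximal map of $y$, so it is $1$-Lipschitz for $\|\cdot\|_n$. We may therefore replace $f_0$ by $b^*+\sum_g\beta_g^*\varphi_g$, changing the error norm by at most $2C_0/n$. Now $R(f_0)\le\rho$.

Put $\delta=A(\rho/n)^{1/3}$ and $\lambda^2=\delta^2/\rho$, with $A\ge\max(1,C_0)$, and let

$$W=\sup\{\langle\epsilon,h\rangle_n:\ \|h\|_n\le\delta,\ R(h)\le\rho\}.$$

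Each such $h$ is within $C_0/n$ of an additive function with variation at most $C_0\rho$ and empirical norm at most $2\delta$.

Monotone functions with values in $[0,1]$ have $\tau$-entropy at most $C/\tau$ in $L_2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Treating the empirical mean separately, we see that the additive functions above have entropy at most $C\rho/\tau+\log(C\delta/\tau)$ for $\tau\le2\delta$. Dudley's inequality gives

$$\mathbb EW\le C\big(\sqrt{\rho\delta/n}+\delta/\sqrt n+1/n\big)\le CA(\rho/n)^{2/3}.$$

This is at most $\delta^2/4$ when $A$ is large, and then $W\le\delta^2/2$ with probability at least $1/2$. On that event, $h=\hat f-f_0$ satisfies

$$\|h\|_n^2+\lambda^2R(\hat f)\le2\langle\epsilon,h\rangle_n+\delta^2\le\delta\|h\|_n+\lambda^2R(h)+\delta^2.$$

Since $R(h)\le R(\hat f)+\rho$, we obtain $\|h\|_n\le2\delta$. Finally, $\|h\|_n$ is an $n^{-1/2}$-Lipschitz function of $\epsilon$. Gaussian concentration about its median yields $\mathbb E\|h\|_n^2\le8\delta^2+C/n$. □

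**Proof of Theorem 3.1.** Take for both $v_g$ and $\varphi_g$ the functions $2^{-j/2}\psi_{j,k}(x^{(l)})$. Their variations are at most that of $\psi$.

For a component $f_l$ of $f_0$, let $\tilde f_l$ be the periodic function equal to $f_l(t)$ on $[t-2^{-L-1},t+2^{-L-1})$ for each $t\in T_L$. Its variation over a period is at most $2\mathrm{TV}(f_l)$.

Put $J'=L+\lceil\log_2(4S)\rceil\le J$. A scaling function of level $J'$ that is nonzero at $t$ is supported within $2^{-L-1}$ of $t$. Hence the expansion of $\tilde f_l$ over the levels below $J'$ equals $f_l$ on $T_L$.

The primitive of $\psi$ is bounded and compactly supported. Integration by parts therefore gives, at every level,

$$\sum_k2^{j/2}\Big|\int_0^1\tilde f_l\,\psi_{j,k}\Big|\le C\,\mathrm{TV}(f_l).$$

Lemma 3.2 applies with $\rho=CL$. □

**Proof of Theorem 3.3.** Set all design coordinates except the first to zero. Each $\Psi_g$ is then a multiple of a univariate wavelet or of the constant, and merging proportional terms preserves (3). We may thus assume $d=1$ and regard $[0,1)$ as a circle.

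*Step 1: the design.* Let $H(u)=1\{u<0\}$, and let $V$ be the span of the functions $\phi(u-k)$ on $(-1,1)$. This is a finite-dimensional space of continuous functions. No member of $V$ agrees with $H$ at all nonzero dyadic rationals. By finite dimensionality, there is a finite set $Z\subset(-1,1)$ of such rationals with

$$\kappa:=\inf_{v\in V}\max_{u\in Z}|H(u)-v(u)|>0. \tag{4}$$

Fix an integer $A\ge1$ such that

$$2^AZ\subset\mathbb Z,\qquad 2^{-A}\le\kappa/4,\qquad 2^A\min_{u\in Z}|u|>4S+2. \tag{5}$$

For (i), let $m=2^{j_0}$ be the largest power of two not exceeding $(n/L)^{1/3}$. Put $a=1/(2m)$ and $f_0(x)=a(mx-\lfloor mx\rfloor)$. Then $f_0\in\mathcal B$, and its jumps are at $t_l=l/m$, $0\le l<m$. For (ii), put $m=a=1$ and $j_0=0$. Take $t_0=0$ for the linear function and $t_0=1/2$ for the step.

Let $K=\lfloor L/\max(6A,2|Z|)\rfloor$ and $j_i=j_0+Ai$. Define the *blocks*

$$Z_{l,i}=t_l+2^{-j_i}Z,\qquad 0\le l<m,\quad 1\le i\le2K.$$

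They are disjoint by (5). They lie in $T_L$ because $j_0+A(2K+1)\le L/3+L/2$. Their union has $D=2mK|Z|$ points, and

$$cmL\le D\le mL\le n/m^2.$$

Observe each of these points $n_x\in\{w,w+1\}$ times, where $w=\lfloor n/D\rfloor$ and $\sum_xn_x=n$. Since $w\ge n/(2D)$, we have $w^{-1/2}\le3a$.

In all cases $|f_0|\le a$. In the local coordinate $u=2^{j_i}(x-t_l)$, we also have

$$|f_0-aH|\le a2^{-A}\le\kappa a/4\quad\text{on }Z_{l,i}. \tag{6}$$

*Step 2: the wavelets attached to a block.* Let $G_{l,i}$ be the set of wavelets of level at least $j_i$ that do not vanish identically on $Z_{l,i}$. In the local coordinate, each is a multiple of some $\psi(2^tu-k)$, with integers $t\ge0$ and $k$, and is supported in $|u|\le2S+1$.

By (5), this interval does not wrap around the circle, and it contains only the blocks $Z_{l,i'}$ with $i'\ge i$. In particular, the sets $G_{l,i}$ are pairwise disjoint.

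Let $U=\{0\}\cup\bigcup_{b\ge0}2^{-Ab}Z$. The points of $Z$ are isolated in $U$. For large $t$, a function $\psi(2^tu-k)$ that is nonzero somewhere on $Z$ is therefore nonzero at only one point of $U$. Up to scalar multiples, the restrictions to $U$ of all the functions just described thus form a finite set $\mathcal E$, independent of $n$, $L$, $l$ and $i$. Normalize each $\eta\in\mathcal E$ by $\max_Z|\eta|=1$. Since $\psi$ is Lipschitz and $\mathcal E$ is finite,

$$|\eta(u)-\eta(0)|\le C|u|. \tag{7}$$

Let $v^\eta_{l,i}$ equal $\eta(2^{j_i}(x-t_l))$ on the blocks $Z_{l,i'}$ with $i'\ge i$, and zero on all other blocks. On the design, each member of $G_{l,i}$ is a multiple of some $v^\eta_{l,i}$.

*Step 3: localized test vectors.* Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean product and norm on the $D$ distinct points. Group the blocks into $mK$ pairs $(Z_{l,i},Z_{l,i+1})$ with $i$ odd. For each pair and each $\eta,\eta'\in\mathcal E$, define

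$$q=\begin{cases}v^{\eta'}_{l,i+1}&\text{if }\eta'(0)=0,\\[2pt] v^\eta_{l,i}-\dfrac{\eta(0)}{\eta'(0)}\,v^{\eta'}_{l,i+1}&\text{otherwise.}\end{cases}$$

Then $\|q\|\ge1$. By (7), $|q|\le C2^{-A(i'-i)}$ on $Z_{l,i'}$ for $i'\ge i$, and $q$ vanishes elsewhere. The matrix with rows $q$ has bounded absolute row and column sums, so

$$\sum_q(q,e)^2\le C\|e\|^2\quad\text{for every vector }e. \tag{8}$$

There is also a constant $C_1$ such that, for every vector $r$,

$$|(q,r)|\le C_1\max\{|(v^\eta_{l,i},r)|,\ |(v^{\eta'}_{l,i+1},r)|\}. \tag{9}$$

*Step 4: the noise.* The variables $\xi(x)=w^{-1/2}\sum_{i:x_i=x}\epsilon_i$ are independent centred Gaussians with variances in $[1,2]$. Put $\tau=1/(16|\mathcal E|^2)$. Call a pair *noisy* if $|(q,\xi)|\ge2\tau$ for all its test vectors. Since $\mathbb P(|(q,\xi)|<2\tau)\le2\tau$, each pair is noisy with probability at least $7/8$.

By Markov's inequality, at least half the pairs are noisy with probability at least $3/4$. Each of the bounds

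$$|(f_0,\xi)|\le4a\sqrt D,\qquad \|\xi\|\le4\sqrt D$$

fails with probability at most $1/8$. We work on the event where all three statements hold. It has probability at least $1/2$ and does not depend on the fit.

*Step 5: the contradiction.* Suppose that a shrinkage fit satisfies $\|\hat f-f_0\|_n^2\le\alpha^2D/n$, where $\alpha$ is a small constant. Put

$$h=\sqrt w\,(f_0-\hat f),\qquad e(x)=\frac{n_x}{w}h(x),\qquad r=\xi+e.$$

Then $\|h\|\le\alpha\sqrt D$, $\|e\|\le2\alpha\sqrt D$ and $(h,e)\ge0$. Moreover, $(v,r)=nw^{-1/2}\langle v,y-\hat f\rangle_n$ for every function $v$. Condition (3) gives

$$\begin{aligned}\sum_g|\hat\beta_g(\Psi_g,r)|&=(\hat f,r)\le(f_0,\xi)+(f_0,e)-w^{-1/2}(h,\xi)\\&\le a(4\sqrt D+14\alpha D).\end{aligned} \tag{10}$$

By (8), at most $C\alpha^2D$ pairs have a test vector with $|(q,e)|>\tau$. At most $C\alpha^2D$ pairs contain a point where $|\hat f-f_0|>\kappa a/4$, because $|h|>\kappa/12$ at such a point. For small $\alpha$, at least $mK/4$ noisy pairs have neither defect.

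In each of these pairs, all test vectors satisfy $|(q,r)|\ge\tau$. By (9), one of the two blocks, which we now denote by $Z_{l,i}$, satisfies

$$|(v^\eta_{l,i},r)|\ge\tau/C_1\quad\text{for all }\eta\in\mathcal E. \tag{11}$$

On this block, the part of $\hat f$ below level $j_i$ agrees with a member of $V$ in the local coordinate. By (4) and (6), the remaining part has absolute value at least $\kappa a/2$ somewhere on the block.

For $g\in G_{l,i}$, write $\hat\beta_g\Psi_g=b_gv^{\eta_g}_{l,i}$ on the design. Our normalization gives $\sum_{g\in G_{l,i}}|b_g|\ge\kappa a/2$. Hence, by (11),

$$\sum_{g\in G_{l,i}}|\hat\beta_g(\Psi_g,r)|\ge\frac{\kappa a\tau}{2C_1}.$$

The sets $G_{l,i}$ are disjoint, so the left side of (10) is at least $caD$, with $c$ independent of $\alpha$. This contradicts (10) when $\alpha$ is small and $n_0$ is large.

Every shrinkage fit therefore has squared error at least $\alpha^2D/n\ge cmL/n$. The two choices of $m$ give (i) and (ii). □

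**Proof of Lemma 4.2.** Theorem 1.1 of Vershynin (2005) states the following. If $K\subset\mathbb R^q$ is convex and $\mathrm{vol}(K/6)\ge1$, then the projection of $K$ onto some nonempty set of coordinates contains at least $\mathrm{vol}(K/6)$ unit cells of the integer lattice.

Write $K_I$ for the coordinate projections of the given set. Choose a nonempty $I$ maximizing $v=|I|\,\mathrm{vol}(K_I)^{1/|I|}$, so that $v\ge\gamma p$. Put $q=|I|$ and $b=v/(12q)$. Since $\mathrm{vol}(K_I/(6b))=2^q$, some projection $K_{I'}/b$, of dimension $\ell\ge1$, contains at least $2^q$ unit cells. By maximality,

$$2^q\le\mathrm{vol}(K_{I'})/b^\ell\le(12q/\ell)^\ell,$$

which forces $q<7\ell$. The set $K_{I'}$ contains a cube of side $b$. By symmetry and convexity it contains the centred one, and $b/2\ge\gamma p/(168\ell)$. □

**Proof of Theorem 4.1.** Identify $T_L$ with $\{0,\dots,N-1\}$, where $N=2^L$. Normalize the basis $(u_g)$ for the counting inner product. Put $\mathcal K=\{R\le1\}$ and $U_g(t)=(1_{[0,t]},u_g)$. By convexity and sign-invariance, $R$ is monotone in the absolute values of the coefficients.

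Let $k=\lfloor L/20\rfloor$, and divide the grid into dyadic intervals $Q$ of $B=2^k$ points. Steps 1 and 2 take place in a fixed $Q$.

*Step 1: splitting a step into scales.* Choose $t$ uniformly in $Q$. For $0\le j<k$, let $t_j$ be obtained by flipping the binary digit of $t$ of value $2^j$. Put

$$I_j=(\min(t,t_j),\max(t,t_j)],\qquad a_j(g)=(1_{I_j},u_g),\qquad \omega_j(g)=2^{-j}a_j(g)^2.$$

Then $|a_j(g)|=|U_g(t)-U_g(t_j)|$, and $\sum_g\omega_j(g)=1$ by Parseval's identity. Call $(j,g)$ *kept* if

- (a) $|U_g(t)|\ge|U_g(t_j)|$, and
- (b) $|a_i(g)|\le4\cdot2^{(i-j)/4}|a_j(g)|$ for all $i<j$.

Exchanging $t$ and $t_j$ preserves $\omega_j(g)$. The expected total $\omega$-weight of the pairs satisfying (a) is therefore at least $k/2$.

If (b) fails for $i$, then $\omega_j(g)\le2^{-(j-i)/2}\omega_i(g)/16$. The total weight of the pairs failing (b) is thus at most $k/(16(\sqrt2-1))<k/4$. Fix a $t$ for which the kept weight is at least $k/4$.

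Define

$$z_j=\sum_{g:\,(j,g)\text{ kept}}a_j(g)u_g,\qquad \mathcal Z_Q=\Big\{\sum_j\theta_jz_j:\ |\theta_j|\le1\Big\}.$$

Clearly $\|z_j\|^2\le2^j$. For each $g$, applying (a) and (b) at its largest kept index gives

$$\sum_{j:\,(j,g)\text{ kept}}|a_j(g)|\le2\Big(1+\frac4{2^{1/4}-1}\Big)|U_g(t)|\le45|U_g(t)|.$$

Consequently $\mathcal Z_Q\subset45\mathcal K$.

*Step 2: a large determinant.* The matrix $M_{ij}=2^{-(i+j)/2}(1_{I_i},z_j)$ has trace at least $k/4$. The Gram matrix of the vectors $2^{-i/2}1_{I_i}$ has entries between $0$ and $2^{-|i-j|/2}$, so its norm is at most $6$. Hence $\sum_{i,j}M_{ij}^2\le6k$.

Let $p$ be the number of eigenvalues of $M$ of modulus at least $1/8$. By Schur's inequality, the squared moduli of all the eigenvalues sum to at most $6k$. Thus $k/4\le k/8+\sqrt{6kp}$, and $p\ge k/384$.

The matrix $M'_{ij}=2^{-i}(1_{I_i},z_j)$ is similar to $M$. Its matrix of $p\times p$ minors has order at most $2^k$ and an eigenvalue of modulus at least $8^{-p}$. Some minor therefore has modulus at least $8^{-p}2^{-k}\ge2^{-387p}$.

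Row $i$ of $M'$ is the average of $(z_j(x))_j$ over $x\in I_i\subset Q$. By multilinearity, there are $p$ points of $Q$ and $p$ of the functions $z_j$ whose evaluation determinant has modulus at least $2^{-387p}$. The restriction of $\mathcal Z_Q$ to these points has at least this volume.

By Lemma 4.2, $\mathcal Z_Q$ shatters a set $X_Q\subset Q$ of $\ell_Q$ points at scale $c_1k/\ell_Q$. Here $1\le\ell_Q\le k$ and $c_1>0$ is absolute.

*Step 3: combining the intervals.* Put $D=\lceil(nk^2)^{1/3}\rceil$. By (1), $k\le D\le\min(n,N^{2/5})$. Write $z_{Q,j}$ for the functions built from $Q$, and set

$$w(Q,Q')=\max_{x\in Q'}\sum_j|z_{Q,j}(x)|.$$

We have $\sum_{Q'}w(Q,Q')^2\le k\sum_j\|z_{Q,j}\|^2\le kB$. The average of $w$ over pairs of distinct intervals is therefore at most $(2kB^2/N)^{1/2}$.

Choose $2D$ distinct intervals at random. For each chosen $Q'$, consider the sum of $w(Q,Q')$ over the other chosen $Q$. The average of these sums has expectation at most

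$$2D(2kB^2/N)^{1/2}\le3\sqrt k\,N^{-1/20}\le c_1/4,$$

provided $n_0$ is large. For some choice, at least $D$ of the sums are thus at most $c_1/2$. Select intervals among these until $D'=\sum_Q\ell_Q$ first reaches $D$. Then $D'\le2D$.

Let $X$ be the union of the selected sets $X_Q$, and let $\sigma\in\{-1,1\}^X$. Choose $f_Q\in\mathcal Z_Q$ equal to $c_1k\sigma/\ell_Q$ on $X_Q$. The function $f=\sum_Q(\ell_Q/D')f_Q$ belongs to $45\mathcal K$, and on $X$ it satisfies

$$\sigma(x)f(x)\ge\frac{c_1k}{D'}-\frac{k}{D'}\cdot\frac{c_1}2\ge\frac{c_1k}{4D}.$$

By the separation theorem, the convex hull of these functions, restricted to $X$, contains the centred cube of this half-width. Hence $\mathcal K$ shatters $D$ points at scale $\gamma=c_1k/(180D)$.

Spread the observations as evenly as possible over these points, so that each is observed at most $2n/D$ times. Give the values of $f_0$ there independent uniform priors on $\{-\gamma,\gamma\}$. The two-point bound for a Gaussian mean, applied at each point, shows that every estimator has Bayes risk at least

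$$c\min(\gamma^2,D/n)\ge c'(L/n)^{2/3}.\qquad\square$$

**Proof of Theorem 4.3.** Use the uniform probability measure on $T_L$, and put $N=2^L$ and $p=8\lceil\log_2n\rceil$. On $T_L$, every member of $\mathcal B$ is a constant plus a combination of steps $1_{[0,x)}$ with coefficients of $\ell_1$ norm at most one.

A step involves at most one Haar function per level. Its coefficient has modulus at most one when that function is normalized in the supremum norm. If $L\le2p$, Lemma 3.2 therefore applies to the Haar basis with $\rho=2p$. Assume from now on that $L>2p$.

*Step 1: short representations of steps.* Let $W$ be the span of the Haar functions of levels $p\le j<L-p$, and let $P_W$ be the orthogonal projection onto $W$. We use a hierarchy of intervals of the kind familiar from range queries (Yao, 1982). Put $j_0=p$ and $j_{i+1}=\min(\lfloor3j_i/2\rfloor,L-p)$. This sequence reaches $L-p$ after $r\le C\log L$ steps.

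For $t\in T_{j_{i+1}}\setminus T_{j_i}$, let $t^-$ be $t$ rounded down to $T_{j_i}$, and set $v_t=P_W1_{[t^-,t)}$. This projection subtracts the mean on one dyadic interval of length $2^{-p}$, so $\mathrm{TV}(v_t)\le4$. There are exactly $2^{L-p}-2^p=\dim W$ of these functions.

For $t\in T_{L-p}\cup\{1\}$, successive rounding writes $P_W1_{[0,t)}$ as a sum of at most $r$ of them. For any $x\in T_L$, the function $P_W1_{[0,x)}$ is a convex combination of two such sums.

Complete $(v_t)$ to a family $(v_g)$ by adding the remaining nonconstant Haar functions, normalized in the supremum norm. Up to a constant, every member of $\mathcal B$ then has a representation of $\ell_1$ norm at most

$$\rho=2p+r\le C\log n.$$

*Step 2: making the family orthogonal.* Fix $i$. Each dyadic interval of length $2^{-j_i}$ contains at most $2^{j_{i+1}-j_i}$ of the intervals $[t^-,t)$ of generation $i$. Their indicators have squared norm at most $2^{-j_i}$. The map $\beta\mapsto\sum_t\beta_t1_{[t^-,t)}$, restricted to this generation, thus has squared operator norm at most $2^{j_{i+1}-2j_i}\le2^{-j_i/2}$.

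Summing over generations, the map $\beta\mapsto\sum_t\beta_tv_t$ has norm at most

$$\delta:=7\cdot2^{-p/4}\le7n^{-2}.$$

Label the orthonormal Haar functions in $W$ as $(h_t)$, and define a contraction $\Lambda$ of $W$ by $\Lambda h_t=v_t/\delta$. We now use the dilation of a contraction (Halmos, 1950). Put $F=(I-\Lambda^*\Lambda)^{1/2}$, and let $\iota$ be a linear isometry from $W$ into the span of the Haar functions of level $L-1$. Then $h\mapsto\Lambda h+\iota Fh$ is an isometry from $W$ into $W\oplus\iota W$.

Extend it to an orthogonal map $O$ of $W\oplus\iota W$, and let $O$ be the identity on the orthogonal complement. Our basis is the image of the Haar basis under $O$. Only the elements of $W$ and those of level $L-1$ are changed.

*Step 3: the perturbation is uniformly small.* Choose $\iota$ uniformly at random. For $z\in W$ with $\|z\|\le1$, and a Haar function $h$ of level $L-1$, concentration on the unit sphere of $\mathbb R^{N/2}$ gives

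$$\mathbb P\big(|\langle\iota z,h\rangle|>4\sqrt{L/N}\big)\le2e^{-4L}.$$

A union bound over at most $N^2$ pairs yields an $\iota$ such that $|\langle\iota z,h\rangle|\le4\sqrt{L/N}$ for all such $h$ and all $z$ of the form $h_t$ or $Fh_t$.

The Haar functions of level $L-1$ have disjoint supports and supremum norm $\sqrt{N/2}$. Hence

$$\|\delta Oh_t-v_t\|_\infty=\delta\|\iota Fh_t\|_\infty\le3\delta\sqrt L.$$

For $h$ of level $L-1$, we have

$$\|Oh-h\|\le2\|P_{\iota W}h\|\le8\sqrt L\,2^{-p/2}.$$

Since $\|\cdot\|_\infty\le\sqrt N\|\cdot\|$, it follows that $\|Oh-h\|_\infty/\|h\|_\infty\le12\sqrt L\,2^{-p/2}$.

Using $L\le n$, we conclude that the nonconstant elements of the new basis have positive multiples $\varphi_g$ with

$$\|\varphi_g-v_g\|_\infty\le Cn^{-3/2}\le C'/(\rho n).$$

The constant remains a basis element and is left unpenalized. Lemma 3.2 gives the stated rate. □

## References

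Amato, U., Antoniadis, A., Pensky, M., 2006. Wavelet kernel penalized estimation for non-equispaced design regression. Statistics and Computing 16, 37–56.

Bochkarev, S. V., 1978. A method of averaging in the theory of orthogonal series and some problems in the theory of bases. Trudy Mat. Inst. Steklov 146.

Cohen, A., Daubechies, I., Vial, P., 1993. Wavelets on the interval and fast wavelet transforms. Applied and Computational Harmonic Analysis 1, 54–81.

Daubechies, I., 1992. Ten Lectures on Wavelets. SIAM.

Donoho, D. L., 1993. Unconditional bases are optimal bases for data compression and for statistical estimation. Applied and Computational Harmonic Analysis 1, 100–115.

Donoho, D. L., Johnstone, I. M., 1998. Minimax estimation via wavelet shrinkage. Annals of Statistics 26, 879–921.

Halmos, P. R., 1950. Normal dilations and extensions of operators. Summa Brasiliensis Mathematicae 2, 125–134.

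Haris, A., Simon, N., Shojaie, A., 2018. Wavelet regression and additive models for irregularly spaced data. Advances in Neural Information Processing Systems 31. arXiv:1903.04631.

Kerkyacharian, G., Picard, D., 2004. Regression in random design and warped wavelets. Bernoulli 10, 1053–1105.

Mammen, E., van de Geer, S., 1997. Locally adaptive regression splines. Annals of Statistics 25, 387–413.

Sadhanala, V., Tibshirani, R. J., 2019. Additive models with trend filtering. Annals of Statistics 47, 3032–3068.

Touzani, S., Busby, D. Multivariate wavelet kernel regression method. Preprint, IFP Energies nouvelles.

van de Geer, S., 2000. Empirical Processes in M-Estimation. Cambridge University Press.

van der Vaart, A. W., Wellner, J. A., 1996. Weak Convergence and Empirical Processes. Springer.

Vershynin, R., 2005. Integer cells in convex sets. Advances in Mathematics 197, 248–273. arXiv:math/0403278.

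Yao, A. C., 1982. Space-time tradeoff for answering range queries. Proceedings of the 14th ACM Symposium on Theory of Computing, 128–136.

Zhang, Y., Wainwright, M. J., Jordan, M. I., 2017. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electronic Journal of Statistics 11, 752–799.
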